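\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Bscr}{\mathcal{B}}
\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\Iscr}{\mathcal{I}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\ti}{\mathsf{ti}}
\newcommand{\tv}{\mathsf{tt}}
\newcommand{\tc}{\mathsf{tc}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\cur}{\mathsf{cur}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\etal}{\emph{et al.}}

\title{Bounding the Number of Timed Intruders:\\ A Short Proof by Delayed Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nigam, Talcott and Urquiza showed that Cyber-Physical Security Protocols can
be verified against just one Timed Intruder per participant, placed at that
participant's location. Their theorem concerns Timed Strand Spaces, in which
travel times obey the triangle inequality and all intruders have the same
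capabilities and initial keys. This paper gives a simpler proof of the full
theorem. The intruder of a participant $p$ copies every action of every
original intruder, postponed by the travel time from that intruder to $p$.
The timing of the result is checked one edge at a time, by a single triangle
inequality. No message has to be derived anew and no delays are summed along
paths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In classical protocol verification, a coalition of Dolev-Yao intruders is no
stronger than one of them~\cite{cervesato}. This changes for Cyber-Physical
Security Protocols, such as Distance Bounding Protocols~\cite{brands}, whose
participants draw conclusions from the time a response takes. The appropriate
adversaries are then Timed Intruders, which have locations and cannot use a
message before it reaches them~\cite{basin,ntu}. What a coalition can do now
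depends on its size and on the positions of its members.

Nigam, Talcott and Urquiza~\cite{ntu} proved that one configuration subsumes
all others. If travel times satisfy the triangle inequality and intruders
share their capabilities and initial keys, then it suffices to put one intruder
next to each participant. Their proof analyzes the paths between participant
events, adds up the delays on these paths, sets up a broadcast among the new
intruders, and rebuilds each received message at its destination.

This paper proves the same theorem without these steps, by asking of each
event: \emph{When could the participant $p$ first hear of it?} For an event of
agent $a$ at time $t$, the answer is
\[
  t + \td(a,p),
\]
where $\td(a,p)$ is the travel time from $a$ to $p$. By the triangle
inequality, $p$ never hears of an effect before its cause. The intruder next
to $p$ can therefore perform the entire original attack by itself, taking each
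step at the moment $p$ would hear of it. We let every participant's intruder
do so. The new intruders do not even talk to each other.

Sections~\ref{sec:bundles} and~\ref{sec:intruder} recall the model, from which
only definitions are used. Section~\ref{sec:completeness} states the
completeness problem and gives the proof. Two examples follow in
Section~\ref{sec:examples}, and Section~\ref{sec:related} discusses earlier
work.

\section{Timed Strand Spaces and Bundles}
\label{sec:bundles}

We work in the timed extension of Strand Spaces~\cite{thayer} defined
in~\cite{ntu}. The agents are divided into a finite set $\Pscr$ of
\emph{participants} and a set $\Iscr$ of \emph{Timed Intruders}.

\paragraph{Network Topology.}
A Network Topology on a set of agents gives a real number $\td(a,b)$, the
travel time from $a$ to $b$, for each pair of agents, such that
\begin{equation}
  \td(a,c) \leq \td(a,b) + \td(b,c) \qquad \text{for all } a,b,c.
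  \label{eq:triangle}
\end{equation}
Taking $a=b=c$ shows $\td(a,a)\geq 0$. Neither $\td(a,a)=0$ nor symmetry is
assumed.

\paragraph{Strands.}
A participant strand is a ground instance of a protocol role, owned by one
participant. Its commands are creations of fresh constants $\new~c$, outputs
$+m$, inputs $-m$, and conditionals. The last three may carry a time constraint
$\#\,\tc$, an arithmetic comparison over time variables in which $\cur$ stands
for the time of the command. Intruder strands are described in
Section~\ref{sec:intruder}.

A \emph{node} $x$ is a position in a strand. It has a command, the owner
$\ag(x)$ of its strand, and a time variable $\tv_x$, its timestamp. There are
two kinds of edges. An edge $x\Rightarrow y$ joins consecutive nodes of a
strand, and an edge $x\rightarrow y$ joins an output to an input of the same
message. We write $x\leadsto y$ for an edge of either kind.

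\begin{definition}
\label{def:bundle}
A graph $\Bscr$ of such nodes and edges is a \emph{Timed Bundle over $\td$} if:
\begin{enumerate}
\item it is finite and has no cycles;
\item each of its inputs has exactly one incoming $\rightarrow$ edge;
\item with each node it contains the preceding node of the strand, if any, and
the $\Rightarrow$ edge between them;
\item each of its conditionals is followed by the branch that the test selects,
and not by the other;
\item the following constraints have a \emph{model}, that is, a satisfying
assignment of real numbers to the time variables:
\[
\begin{array}{l@{\qquad}l}
\tc[\tv_x/\cur] & \text{for each node $x$ of $\Bscr$ carrying $\#\,\tc$;}\\
\tv_x \leq \tv_y & \text{for each edge $x\Rightarrow y$ of $\Bscr$;}\\
\tv_x + \td(\ag(x),\ag(y)) \leq \tv_y
  & \text{for each edge $x\rightarrow y$ of $\Bscr$.}
\end{array}
\]
\end{enumerate}
\end{definition}

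An output may thus be received any number of times, or not at all.

\section{Timed Intruder Model}
\label{sec:intruder}

The intruders share a set $K_P$ of initially known keys, which is fixed
throughout.

\begin{definition}
\label{def:intruder}
An \emph{intruder strand} is owned by one Timed Intruder and has one of the
following traces, where $\bar m$ and $\bar m'$ are lists of messages and
$\{m\}$ is identified with $m$:
\[
\begin{array}{l@{\qquad}l}
\text{Text, Key} & +m, \text{ where $m$ is a text constant or $m\in K_P$}\\
\text{Flushing} & -m\\
\text{Forward} & -m,\ +m\\
\text{Concatenation} & -\{\bar m\},\ -\{\bar m'\},\ +\{\bar m,\bar m'\}\\
\text{Decomposing} & -\{\bar m,\bar m'\},\ +\{\bar m\},\ +\{\bar m'\}\\
\text{Encryption} & -k,\ -m,\ +\enc(m,k)\\
\text{Decryption} & -k^{-1},\ -\enc(m,k),\ +m
\end{array}
\]
\end{definition}

The particular list will not matter. We use only that traces consist of plain
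inputs and outputs, and that every intruder may run every trace any number of
times. The model also requires that intruder strands share no time variable
with participant strands. The intruder strands we build will have fresh
timestamps, so they meet this requirement.

\section{Timed Intruder Completeness}
\label{sec:completeness}

Two bundles are compared by hiding the intruders and keeping the participants'
events together with their dependencies.

\begin{definition}
\label{def:restricted}
The \emph{restriction} $\Bscr^\Pscr$ of a Timed Bundle $\Bscr$ has the
participant nodes of $\Bscr$ and the $\Rightarrow$ edges between them. For a
participant input $y$, it also has an edge $x\rightarrow y$ whenever $x$ is
maximal among the participant nodes that have a path to $y$ in $\Bscr$ whose
last edge is $\rightarrow$. Bundles $\Bscr_1$ and $\Bscr_2$ are
\emph{equivalent} if $\Bscr_1^\Pscr=\Bscr_2^\Pscr$.
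\end{definition}

In~\cite{ntu}, ``maximal'' is explained in two ways: as maximal in the
reachability order of $\Bscr$, and as being the first participant node met when
walking back from $y$ along such a path. The proof below covers both readings.

\paragraph{Timed Intruder Completeness Problem~\cite{ntu}:}
\begin{quote}
Given $\Pscr$, $\Iscr$ and a Network Topology $\td_\Pscr$ on $\Pscr$, find
$\Iscr'\subseteq\Iscr$ and a Network Topology $\td_2$ on $\Pscr\cup\Iscr'$
extending $\td_\Pscr$ with the following property. For every Network Topology
$\td_1$ on $\Pscr\cup\Iscr$ extending $\td_\Pscr$, every Timed Bundle over
$\td_1$ is equivalent to some Timed Bundle over $\td_2$.
\end{quote}

\subsection{Completeness Proof}

\paragraph{The Solution.}
Assume $|\Iscr|\geq|\Pscr|$, pick distinct intruders $\ti_p$ for $p\in\Pscr$,
and let $\Iscr'$ be the set of these. Give $p$ and $\ti_p$ the same location,
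$\ell(p)=\ell(\ti_p)=p$, and put
\begin{equation}
\begin{array}{c}
\td_2(a,b)=\td_\Pscr(\ell(a),\ell(b)),\\[2pt]
\text{except that}\quad \td_2(\ti_p,\ti_p)=\td_2(\ti_p,p)=0.
\end{array}
\label{eq:solution}
\end{equation}
In the usual case, where $\td_\Pscr(p,p)=0$ for all $p$, the exceptions change
nothing. Then $\td_2$ inherits~\eqref{eq:triangle} from $\td_\Pscr$ and is the
topology proposed in~\cite{ntu}. Remark~\ref{rem:diagonal}
checks~\eqref{eq:triangle} in the remaining case.

\paragraph{Proof.}
Let $\Bscr_1$ be a Timed Bundle over $\td_1$. We build $\Bscr_2$ by copying,
and then give it a model by delaying.

\medskip\noindent\textbf{Copy.}
For each $p\in\Pscr$, give $\ti_p$ its own copy of every intruder strand of
$\Bscr_1$, with fresh timestamps. Write $x^p$ for this copy of an intruder node
$x$ of $\Bscr_1$. For a participant node $x$, let $x^p=x$. The graph $\Bscr_2$
has all the nodes $x^p$, and it has the edge
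\[
  x^p\leadsto y^p \qquad
  \text{whenever $x\leadsto y$ in $\Bscr_1$ and $\ag(y)\in\Iscr\cup\{p\}$,}
\]
of the same kind as $x\leadsto y$. By construction:
\begin{quote}
$(*)$\quad Erasing superscripts maps the edges entering any node of $\Bscr_2$
bijectively onto the edges entering its original in $\Bscr_1$.
\end{quote}
Hence $\Bscr_2$ inherits conditions 2 and 3 of Definition~\ref{def:bundle}.
It is finite, and a cycle in it would erase to a closed walk in $\Bscr_1$, so
condition 1 holds. So does condition 4, as participant strands are untouched.

Every path of $\Bscr_2$ erases to a path of $\Bscr_1$. Conversely, by $(*)$,
every path of $\Bscr_1$ can be traced backwards in $\Bscr_2$ from any copy of
its last node. Both operations preserve the kinds of the edges, send intruder
nodes to intruder nodes, and fix participant nodes. Since the $\rightarrow$
edges of Definition~\ref{def:restricted} depend only on these data,
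$\Bscr_1^\Pscr=\Bscr_2^\Pscr$.

\medskip\noindent\textbf{Delay.}
It remains to check condition 5. Take any model $\sigma$ for $\Bscr_1$. For
each node $x$ of $\Bscr_1$ and each $p\in\Pscr$, put
\[
  t(x)=\sigma(\tv_x), \qquad t_p(x)=t(x)+\td_1(\ag(x),p).
\]
Then
\begin{equation}
  t_p(x)\leq t_p(y) \qquad \text{for every edge $x\leadsto y$ of $\Bscr_1$.}
  \label{eq:monotone}
\end{equation}
Indeed, for $x\Rightarrow y$ the same number is added to both sides of
$t(x)\leq t(y)$. For $x\rightarrow y$, the triangle inequality and the
constraint of the edge give
\[
  t_p(x)\;\leq\; t(x)+\td_1(\ag(x),\ag(y))+\td_1(\ag(y),p)\;\leq\; t_p(y).
\]

Extend $\sigma$ by giving the fresh timestamp of each intruder node $x^p$ the
value $t_p(x)$. No old variable changes its value, so the participants' time
constraints and tests are unaffected. By~\eqref{eq:solution}, the constraint of
an edge $x^p\leadsto y^p$ reads as follows. (The two middle rows concern only
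$\rightarrow$ edges.)
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
$\ag(x)$ & $\ag(y)$ & Constraint in $\Bscr_2$\\
\midrule
an intruder & an intruder & $t_p(x)\leq t_p(y)$\\
a participant & an intruder & $t(x)+\td_1(\ag(x),p)\leq t_p(y)$\\
an intruder & $p$ & $t_p(x)\leq t(y)$\\
a participant & $p$ & as in $\Bscr_1$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows are exactly~\eqref{eq:monotone}. The last two are exactly
the constraint of $x\leadsto y$ in $\Bscr_1$. So $\Bscr_2$ is a Timed Bundle
over $\td_2$. \qed

\medskip
This establishes the completeness theorem of~\cite{ntu}, together with the
preservation of the participants' concrete timings.

\begin{theorem}
\label{thm:main}
Let $|\Iscr|\geq|\Pscr|$ and let $\td_\Pscr$ be any Network Topology on
$\Pscr$. Then $\Iscr'=\{\ti_p \mid p\in\Pscr\}$ with the
topology~\eqref{eq:solution} is a solution of the Timed Intruder Completeness
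Problem. Moreover, the equivalent bundle can be chosen so that every model for
the given bundle extends to a model for it.
\end{theorem}

We close the section with two conventions of the model and one by-product of
the proof.

\begin{remark}[Positive self-delays]
\label{rem:diagonal}
The solution in~\cite{ntu} prescribes $\td_2(p,\ti_p)=\td_2(\ti_p,p)=0$.
Under~\eqref{eq:triangle}, this forces $\td_\Pscr(p,p)=0$ and
$\td_2(a,b)=\td_\Pscr(\ell(a),\ell(b))$ for all $a,b$. So whenever that
solution is a Network Topology, it coincides with~\eqref{eq:solution}.

The exceptions in~\eqref{eq:solution} accommodate $\td_\Pscr(p,p)>0$ as well.
To verify~\eqref{eq:triangle} for $\td_2$, note that always
$\td_2(a,c)\leq\td_\Pscr(\ell(a),\ell(c))$. If neither $(a,b)$ nor $(b,c)$ is
an exception, apply~\eqref{eq:triangle} for $\td_\Pscr$. If exactly one is, its
two agents have the same location, so
$\td_2(a,b)+\td_2(b,c)=\td_\Pscr(\ell(a),\ell(c))$. If both are, then $a=b$ and
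both sides of~\eqref{eq:triangle} are $0$.
\end{remark}

\begin{remark}[Fresh constants]
In~\cite{ntu}, the ambient graph of all strands and all possible edges is
subject to an origination condition: if a node has the command $\new~c$, then
every node containing $c$ is reachable from it. Copying an intruder strand
respects this condition. In that graph, the last edge by which a path enters
the original strand can be redirected to the copy, and the path continued
there. If origination is instead required inside each bundle, it passes from
$\Bscr_1$ to $\Bscr_2$ by tracing paths backwards with $(*)$.
\end{remark}

\begin{remark}[Other intruders]
\label{rem:other}
The proof is unchanged if Definition~\ref{def:intruder} lists other sequences
of inputs and outputs, for instance for exclusive-or, as long as every intruder
may run any number of them concurrently. Traces may also constrain the
differences between their own timestamps, to express that an operation takes
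time. Such constraints are preserved because each copied strand is shifted as a
whole, by the travel time from its original owner to $p$.
\end{remark}

\section{Examples}
\label{sec:examples}

Neither of the following examples is needed for the proof.

\paragraph{Copying versus Moving.}
Place $p$, an intruder $\ti$, and $q$ at the points $0$, $1$ and $4$ of a line,
with travel time equal to distance. At time $0$, $p$ sends a fresh $c_1$ and
$q$ sends a fresh $c_2$. The intruder concatenates them, and the pair reaches
$p$ at time $4$ and $q$ at time $6$. The proof shifts the strand by $1$ for
$\ti_p$ and by $3$ for $\ti_q$:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 & $-c_1$ & $-c_2$ & $+\{c_1,c_2\}$\\
\midrule
Strand of $\ti$ & 1 & 3 & 3\\
Copy of $\ti_p$ & 2 & 4 & 4\\
Copy of $\ti_q$ & 4 & 6 & 6\\
\bottomrule
\end{tabular}
\end{center}
Both participants receive the pair at the same times as before. Merely moving
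the strand to one participant would not do, since the pair could then reach the
other no earlier than time~$8$.

\paragraph{A Scenario Needing $|\Pscr|$ Intruders.}
Let $\td_\Pscr(p,q)$ be $1$ for $p\neq q$ and $0$ for $p=q$. Let each
participant $p$ run
\[
  (\new~c_p),\ (+c_p~\#~\cur=0),\ (-\{c_p,c_p\}~\#~\cur=0).
\]
Over $\td_2$ there is a bundle in which each $\ti_p$ answers $p$ with one
concatenation. In any equivalent bundle, over any extension $\td$ of
$\td_\Pscr$, there is a path from the output of $p$ to its input whose last
edge is $\rightarrow$. No participant sends a pair, so this edge comes from an
intruder $i_p$. The constraints along the path and~\eqref{eq:triangle} give
$\td(p,i_p)+\td(i_p,p)\leq 0$. If $i_p=i_q$ with $p\neq q$,
then~\eqref{eq:triangle} gives $2=\td(p,q)+\td(q,p)\leq 0$, which is absurd.
The number of intruders in Theorem~\ref{thm:main} therefore cannot be lowered
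in general.

\section{Related and Future Work}
\label{sec:related}

The model, the theorem and the placement of the intruders are due to Nigam
\etal~\cite{ntu}, as is the idea of using the triangle inequality to move
computation to the receiver. Their argument rests on two lemmas, about the
shape of paths through intruder nodes and about the delay these paths
accumulate. It adds forwarding strands that distribute all participant outputs,
and then argues for each input that the local intruder can compose the message
in no time. In the proof above, the edge inequality~\eqref{eq:monotone} takes
the place of both lemmas, and one copying step takes the place of the broadcast
and of all the compositions. This is also why intruder operations need not be
instantaneous (Remark~\ref{rem:other}).

Debant \etal~\cite{debant} reduce the search for attacks on physical proximity
to topologies with at most four agents. Placing a dishonest agent beside each
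honest one is a step in their work. In their calculus, a forged input is by
definition computed by a single dishonest agent from the outputs that have had
time to reach it. Here the computation may be spread over a graph of
cooperating intruders, and the dependencies recorded by that graph have to be
preserved. Mauw \etal~\cite{mauw} go further and remove time and location from
the analysis. Their result concerns the security of distance bounding, whereas
Theorem~\ref{thm:main} allows arbitrary time constraints in protocol roles.

Chandran \etal~\cite{chandran} prove that secure positioning is impossible in
their plain model, using one adversary per verifier, each running its own copy
of the prover on suitably delayed messages. This is the closest precedent we
know for the delayed copies. Here the thing copied is a whole coalition, whose
members are delayed by different amounts.

The two elementary facts in the proof are also familiar elsewhere. Property
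$(*)$ says that erasing superscripts is a graph fibration, for which the
lifting of paths is standard~\cite{boldi}. Inequality~\eqref{eq:monotone} is
the observation, known from heuristic search~\cite{hart}, that cost so far plus
distance to a target does not decrease along an edge.

The construction depends on one intruder being able to do the work of many.
It remains to be seen which bounds hold when each intruder has limited memory
or can perform only one operation at a time.

\end{document}
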